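# On the Reliability of Block Codes over Finite-State Fading Channels with No Worst State

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under a delay constraint, a codeword may see only a few transitions of a fading channel. For this rare-transition regime, Hamidi-Sepehr, Chamberland and Pfister bounded the failure probability of random codes with independent symbols. This article determines how far arbitrary codes can improve on their bound in a high-rate range, where the optimal exponent $E(R)$ is shown to have a single-letter form. Suppose that the channel has no worst state, in the sense that a max–min over inputs and states is smaller than the min–max. Under two regularity conditions, both automatic for binary inputs, $E(R)$ strictly exceeds the earlier exponent, and the optimal failure probability at block length $N$ is $\exp(-NE(R)+\Theta(N/\ln^2N))$. The constant in the second term is found exactly for a two-band Gilbert–Elliott channel. The results hold with or without state information at the receiver.

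## I. Introduction

Real-time traffic is often sent in blocks whose duration is comparable to the coherence time of the link. Hamidi-Sepehr, Chamberland and Pfister [1], [2] model this situation by a finite-state channel whose transition probabilities are of order $1/N$. They adapt Gallager's method [3] to obtain upper bounds on the probability of decoding failure that retain the initial and final states. These bounds concern one code ensemble, and they leave open what the best code can achieve.

For memoryless channels, the corresponding question is well understood. Above the critical rate, the random coding exponent meets the sphere-packing exponent [4]. The remaining gap in failure probability is polynomial in $N$ [5], [6]. Constant-composition codes are the standard tool when the state is unknown but fixed [7]. For finite-state channels, more recent work gives achievable exponents for typical random codes [8]. Since a typical block in the rare-transition regime contains a bounded number of transitions, one might again expect an exponential law with a polynomial prefactor.

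This article shows that the expectation fails when the input must compromise between states. Let the transition probabilities be of order $p$, and let $N\ge1/p$. At high rates (Assumption 1), and for regular channels with no worst state (Assumption 2), the optimal failure probability satisfies

$$\ln P^*=-NE(R)+\Theta\!\left(\frac{N}{\ln^2(1/p)}\right)\qquad\text{as }p\to0 .$$

Here $E(R)$ is strictly larger than the exponent in [1]. The choice $p=1/N$ is the rare-transition regime, where the second term exceeds $N^{1-\epsilon}$ for every $\epsilon>0$. Letting $N\to\infty$ first shows that the reliability function of the ergodic channel approaches its slow-fading limit only at speed $1/\ln^2(1/p)$.

Both assumptions hold on an interval of rates for every binary-input channel whose compound capacity is smaller than the capacity of each state. For two Gilbert–Elliott bands that fade in opposition, we also find the constant in the second term.

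The mechanism is as follows. A transition costs about $\Lambda=\ln(1/p)$ nats of probability. If the symbol counts of a codeword deviate by much more than $\Lambda$ over some stretch, then a visit to an unfavorable state during that stretch is worth its cost. Good codewords must therefore keep a running sum inside a strip of width of order $\Lambda$. A random walk pays a constant for every $\Lambda^2$ steps that it spends in such a strip. The main task is to prove that no code avoids this payment.

Several ingredients come from earlier work. The tilted channels and the averaging of output distributions over Rényi orders are due to Augustin; see [6], [9]. The cost of a bounded running sum on a noiseless channel was computed by Chien [10]. The sum over state paths in Section IV is the partition function of a random-field Ising chain, and the comparison of field gain with transition cost is the Imry–Ma argument [11]. For a typical centered field, the excess free energy per site is of order $1/\Lambda$ [12], [13]. The coding problem depends instead on a negative moment of the partition function.

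## II. Modeling and Exponential Bound

The alphabets $\mathcal X,\mathcal Y$ and the state space $\mathcal S$ are finite. The states form a Markov chain, independent of the input, with

$$\Pr(S_n=t\mid S_{n-1}=s)=p\lambda_{st},\qquad s\ne t,$$

where $0<\lambda_{\min}\le\lambda_{st}\le\lambda_{\max}$ are fixed. Given the inputs and states, the outputs $Y_n$ are independent with laws $W_{S_n}(\cdot|X_n)$.

Throughout, $\Lambda=\ln(1/p)$ and $N\ge1/p$. Asymptotic notation refers to $p\to0$ and is uniform in $N$. Constants may depend on the channel and on the rate $R$, which is measured in nats.

Fix boundary states $s'$ and $s''$. Let $P^*$ be the minimum of $\Pr(\text{failure},S_N=s''\mid S_0=s')$ over all decoders and all codes with $M=\lceil e^{NR}\rceil$ equiprobable codewords. There is no feedback. Our upper bound uses a decoder that does not observe the states, while our lower bounds allow it to observe them. The theorems on $P^*$ therefore hold under either convention.

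We write $a=1/(1+\rho)$ and start from a classical result.

**Theorem 1** ([3, Theorem 5.6.1]). *Draw $M$ codewords independently from any distribution $\mu$ on $\mathcal X^N$. For $0\le\rho\le1$, the average error probability of maximum-likelihood decoding on a channel $P_N$ is at most*

$$(M-1)^\rho\sum_{\underline y}\Big[\sum_{\underline x}\mu(\underline x)P_N(\underline y|\underline x)^a\Big]^{1+\rho}.\tag{1}$$

With $\mu=Q^N$ and known states, this gives the bound of [1],

$$e^{\rho NR}\sum_{\underline s:\,s_N=s''}\Pr(\underline s|s')\exp\Big(-\sum_nE_0(\rho,Q,s_n)\Big),\tag{2}$$

where $E_0(\rho,Q,s)=-\ln\sum_y[\sum_xQ(x)W_s(y|x)^a]^{1+\rho}$. A path that stays in one state from time $1$ to time $N-1$ has probability $e^{-O(\Lambda+pN)}$. Hence the best limiting exponent obtainable from (2) is

$$E_{\rm iid}(R)=\max_{0\le\rho\le1}\max_Q\min_s\{E_0(\rho,Q,s)-\rho R\}.$$

For distributions $w,q$ and $\rho>0$, define

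$$J_\rho(w,q)=-(1+\rho)\ln\sum_yw(y)^aq(y)^{1-a}=\min_v\{D(v\|w)+\rho D(v\|q)\},\tag{3}$$

and set $J_0=0$. When it is finite, the minimum is attained at $v\propto w^aq^{1-a}$. The function $J_\rho$ is nonnegative, nondecreasing in $\rho$ and convex in $q$. The constant-composition counterpart of $E_0$ is

$$E_{\rm c}(\rho,Q,s)=\min_q\sum_xQ(x)J_\rho(W_s(\cdot|x),q)=\min_V\{D(V\|W_s|Q)+\rho I(Q,V)\}.\tag{4}$$

The first form shows that $E_{\rm c}$ is concave in $Q$. The second shows that it is continuous in $(\rho,Q)$, and that $E_{\rm c}/\rho$ increases to $I(Q,W_s)$ as $\rho\downarrow0$. Put

$$F(\rho)=\max_Q\min_sE_{\rm c},\qquad \bar F(\rho)=\min_s\max_QE_{\rm c},\qquad E(R)=\sup_{\rho\ge0}\{F(\rho)-\rho R\}.\tag{5}$$

**Assumption 1.** There is $\rho_1>0$ with $F(\rho_1)<\rho_1R$, and the set $\mathcal P$ of maximizers of $F(\rho)-\rho R$ lies in $(0,1]$.

Since $F(\rho)/\rho$ is nonincreasing, $\mathcal P$ is then a nonempty compact subset of $(0,\rho_1)$.

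**Assumption 2.** For every $\rho\in\mathcal P$:

1. There is no worst state, that is, $F(\rho)<\bar F(\rho)$.
2. Every $Q$ attaining $F(\rho)$ is positive on $\mathcal X$.
3. For each $s$, the vectors $(W_s(y|x)^a)_{y\in\mathcal Y}$, $x\in\mathcal X$, are linearly independent.

For binary inputs, conditions 2 and 3 follow from Assumption 1. Indeed, $F(\rho)\ge\rho R>0$ on $\mathcal P$, which excludes both a degenerate $Q$ and a state with two equal rows.

Given an output distribution $q_s$, write

$$f_s(x)=J_\rho(W_s(\cdot|x),q_s),\qquad V_s(y|x)=W_s(y|x)^aq_s(y)^{1-a}e^{af_s(x)}.\tag{6}$$

Whenever $f_s(x)$ is finite, $V_s(\cdot|x)$ is a probability distribution.

**Lemma 1.** *Let $\rho>0$.*

*(a) If $q_s$ attains the first minimum in (4), then it is positive exactly on the outputs reachable in state $s$ from the support of $Q$. Moreover, $\sum_xQ(x)V_s(y|x)=q_s(y)$.*

*(b) There are distributions $\pi$ on $\mathcal S$ and $q_s$ on $\mathcal Y$ such that*

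$$\sum_{s:\,\pi_s>0}\pi_sf_s(x)\le F(\rho)\quad\text{for all }x.\tag{7}$$

*If $Q$ attains $F(\rho)$ and $\pi_s>0$, then $q_s$ attains the minimum in (4) and $\sum_xQ(x)f_s(x)=F(\rho)$.*

*Proof.* See Appendix A. ∎

**Proposition 1.** *Under Assumptions 1 and 2, $E_{\rm iid}(R)<E(R)$.*

*Proof.* For any $q_s$, the inequalities of Hölder and Jensen give

$$E_0(\rho,Q,s)\le-(1+\rho)\ln\sum_xQ(x)e^{-af_s(x)}\le\sum_xQ(x)f_s(x).$$

Thus $E_0\le E_{\rm c}$ and $E_{\rm iid}(R)\le E(R)$. Suppose that equality is attained at $(\rho,Q)$. Then $\rho\in\mathcal P$, the distribution $Q$ attains $F(\rho)$, and $\min_sE_0=F(\rho)$.

Take $s$ with $\pi_s>0$ in Lemma 1(b). Jensen's inequality must be tight and $Q$ is positive, so $f_s\equiv F(\rho)$. By (4), this forces $\bar F(\rho)\le F(\rho)$, a contradiction. ∎

To reach $E(R)$, we balance the codewords locally. Fix $\rho\in\mathcal P$ and $Q$ attaining $F(\rho)$. For each $s$, take a minimizer $q_s$ in (4), and put $g_s=f_s-E_{\rm c}(\rho,Q,s)$. This function has mean zero under $Q$. With $w=\Lambda-6\ln\Lambda$, let

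$$\mathcal A=\Big\{\underline x\in(\operatorname{supp}Q)^N:\ \Big|\sum_{n\le j}g_s(x_n)\Big|\le \frac w2\ \text{ for all }j\le N,\ s\in\mathcal S\Big\}.$$

**Proposition 2.** *Under Assumption 1, $-\ln Q^N(\mathcal A)=O(N/\Lambda^2)$ and*

$$\ln P^*\le-NE(R)-\rho\ln Q^N(\mathcal A)+O(N/\Lambda^3).$$

*Proof.* Consider the walk with steps $(g_s(X_n))_s$, in the Euclidean space spanned by these steps. Start it at any point of norm at most $w/4$ and run it for $\lceil w^2\rceil$ steps. With probability bounded below for large $w$, it stays within norm $w/2$ and ends within norm $w/4$. Otherwise, a convergent subsequence of rescaled starting points would contradict Donsker's theorem, because the limiting Brownian motion is nondegenerate on this space. Iterating with the Markov property proves the first claim.

Let $\mu=Q^N(\cdot|\mathcal A)$. Fix a path $\underline s=(s_1,\dots,s_N)$ with $k$ transitions, and let $W_{\underline s},V_{\underline s},q_{\underline s}$ denote the products along it. Summing over its $k+1$ runs gives

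$$\sum_nf_{s_n}(x_n)\ge NF(\rho)-(k+1)w,\qquad\underline x\in\mathcal A .$$

Put $h_{\underline s}(\underline y)=\sum_{\underline x}\mu(\underline x)W_{\underline s}(\underline y|\underline x)^a$. By Lemma 1(a), $h_{\underline s}$ vanishes where $q_{\underline s}$ does, and $\mu V_{\underline s}\le q_{\underline s}/Q^N(\mathcal A)$. Using (6), we obtain

$$\sum_{\underline y}h_{\underline s}^{1+\rho}\le e^{-NF(\rho)+(k+1)w}\sum_{\underline y}\mu V_{\underline s}\Big(\frac{\mu V_{\underline s}}{q_{\underline s}}\Big)^\rho\le e^{-NF(\rho)+(k+1)w}\,Q^N(\mathcal A)^{-\rho}.$$

Apply Theorem 1 to $P_N=\sum_{\underline s}\Pr(\underline s|s')W_{\underline s}$. Subadditivity of $z\mapsto z^a$ and Minkowski's inequality yield

$$P^*\le e^{-NE(R)}\,Q^N(\mathcal A)^{-\rho}\Big[\sum_{\underline s}\big(\Pr(\underline s|s')e^{(k+1)w}\big)^a\Big]^{1+\rho}.$$

Now $\Pr(\underline s|s')\le(\lambda_{\max}p)^k$, $pe^w=\Lambda^{-6}$ and $a\ge1/2$. The sum in brackets is therefore at most

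$$|\mathcal S|e^{w}\big(1+|\mathcal S|(\lambda_{\max}\Lambda^{-6})^a\big)^N=e^{O(N/\Lambda^3)}.\qquad∎$$

## III. Derivation of a Lower Bound for All Codes

We first reduce the problem to blocks of polylogarithmic length. We then show that every input block incurs a loss, whether or not it is balanced.

### A. Reduction to Short Blocks

Let $L=\lceil\Lambda^4\rceil$ and $\theta=\lambda_{\min}p$. Let $\nu$ be the law on $\mathcal S^L$ of the chain that starts uniformly and moves to each other state with probability $\theta$. For small $p$, a path with $k$ transitions satisfies

$$\frac{\theta^k}{2|\mathcal S|}\le\nu(\underline s)\le\theta^k.\tag{8}$$

For $\underline x\in\mathcal X^L$, define $\Omega_{\underline x}(\underline s,\underline y)=\nu(\underline s)W_{\underline s}(\underline y|\underline x)$. Put

$$H(\rho)=\min_r\max_{\underline x}J_\rho(\Omega_{\underline x},r),$$

where $r$ ranges over distributions on $\mathcal S^L\times\mathcal Y^L$.

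Take $\pi$ and $q_s$ from Lemma 1(b), and let $\underline s$ be a path in the support of $\pi$. Suppose that $r(\underline s,\cdot)\ge\omega\,\tilde q(\cdot)$ for a number $\omega>0$ and a distribution $\tilde q$ on $\mathcal Y^L$. In (3), choose $v$ concentrated on this path, with $\underline Y\sim V_{\underline s}(\cdot|\underline x)$. This gives

$$J_\rho(\Omega_{\underline x},r)\le\sum_nf_{s_n}(x_n)-\ln\nu(\underline s)-\rho\ln\omega-\rho\,\mathbb E\ln\frac{\tilde q(\underline Y)}{q_{\underline s}(\underline Y)}.\tag{9}$$

In particular, let $r_0(\underline s,\underline y)=\nu(\underline s)q_{\underline s}(\underline y)$. If $r\ge r_0/2$ and the path has $k$ transitions, then

$$J_\rho(\Omega_{\underline x},r)\le\sum_nf_{s_n}(x_n)+(1+\rho)k\ln(1/\theta)+O(1).\tag{10}$$

By (7), every $\underline x$ admits a constant path with $\sum_nf_s(x_n)\le LF(\rho)$. Consequently,

$$H(\rho)\le LF(\rho)+O(1)\quad\text{uniformly on }[0,\rho_1].\tag{11}$$

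**Proposition 3.** *Under Assumption 1,*

$$-\ln P^*\le N\sup_{0\le\rho\le\rho_1}\{H(\rho)/L-\rho R\}+O(N/\Lambda^3).$$

*Proof.* See Appendix B. ∎

### B. The Cost of Balanced Codewords

For each $\rho>0$, choose $Q$ attaining $F(\rho)$, the distributions of Lemma 1(b), and a state $s^*$ with $\pi_{s^*}\ge1/|\mathcal S|$. Write

$$q=q_{s^*},\qquad V=V_{s^*},\qquad g=f_{s^*}-F(\rho),\qquad\sigma^2=\sum_xQ(x)g(x)^2 .$$

**Lemma 2.** *Under Assumptions 1 and 2, there are $\rho_0,\sigma_0>0$ and an open set $\mathcal N$ with $\mathcal P\subset\mathcal N\subset[\rho_0,2]$ such that the following holds for $\rho\in\mathcal N$. We have $\sigma\ge\sigma_0$, and there are real functions $\phi,\chi$ on $\mathcal Y$, bounded uniformly in $\rho$, that satisfy, for all $x$,*

$$\sum_yV(y|x)\phi(y)=g(x),\qquad\sum_yV(y|x)\chi(y)=g(x)^2-\sigma^2 .$$

*Proof.* See Appendix C. ∎

**Proposition 4.** *Under Assumptions 1 and 2, there is $c>0$ such that $H(\rho)\le LF(\rho)-cL/\Lambda^2$ for all small $p$ and all $\rho\in\mathcal N$.*

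*Proof.* We first build an output statistic that detects balanced inputs. On a segment of length $m$, with $\mathrm i=\sqrt{-1}$, let

$$\psi(\underline y)=\operatorname{Re}\prod_{n=1}^m\Big(1+\frac{\mathrm i\,\phi(y_n)}{\sqrt m}\Big)-1-\frac1{2m}\sum_{n=1}^m\chi(y_n).$$

By Lemma 1, $\phi$ and $\chi$ have mean zero under $q$. Hence $\psi$ has mean zero under $q^m$. The product has modulus at most $\exp(\max\phi^2/2)$. We can therefore fix $K\ge1$, independent of $m$ and $\rho$, that bounds both $|\psi|$ and $\exp(\max g^2/2)$.

For an input segment, put $t=m^{-1/2}\sum_ng(x_n)$ and $z=m^{-1}\sum_ng(x_n)^2$. If the $Y_n\sim V(\cdot|x_n)$ are independent, the product has expectation

$$\prod_n\big(1+\mathrm i\,g(x_n)/\sqrt m\big)=\exp\big(\mathrm it+z/2+O(m^{-1/2})\big).$$

Since $\cos t\ge1-|t|$ and $1+z/2\le e^{z/2}\le K$, it follows that

$$\mathbb E\psi=e^{z/2}\cos t-1-\frac{z-\sigma^2}2+O(m^{-1/2})\ge\frac{\sigma_0^2}2-K|t|-O(m^{-1/2}).\tag{12}$$

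Next, an unbalanced input is vulnerable to some state. For every interval $I$ there is $s$ with $\pi_s>0$ and

$$\sum_{n\in I}\big(f_s(x_n)-F(\rho)\big)\le-\frac1{|\mathcal S|}\Big|\sum_{n\in I}g(x_n)\Big|.\tag{13}$$

If $\sum_Ig\le0$, take $s=s^*$. Otherwise, sum (7) over $I$ and move the term of $s^*$ to the right. The remaining weights total at most one, so one of the other states satisfies (13).

Now fix the constants

$$t_0=\frac{\sigma_0^2}{8K},\qquad\eta=\min\Big\{\frac1{2K},\frac{\sigma_0^2}{8K^2}\Big\},\qquad\gamma=\frac{\rho_0\eta\sigma_0^2}{16}.$$

Let $m=\lceil(4|\mathcal S|\Lambda/t_0)^2\rceil$. Cut the block into $\ell=\lfloor L/m\rfloor$ segments of length $m$ and a remainder.

Define a distribution $r_1$ as follows. The state is always $s^*$. The output segments are independent with law $q^m(\underline y)(1+\eta\psi(\underline y))$, and the remaining outputs are independent with law $q$. Set $r=(r_0+r_1)/2$.

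Fix any $\underline x\in\mathcal X^L$, and let $t_1,\dots,t_\ell$ be the values of $t$ on its segments.

*Case 1: $|\sum_{n\le L}g(x_n)|\ge\gamma\ell$.* Apply (13) to the whole block. Then (10), with $k=0$, gives

$$J_\rho(\Omega_{\underline x},r)\le LF(\rho)-\gamma\ell/|\mathcal S|+O(1).$$

*Case 2: $\sum_j|t_j|\ge t_0\ell$.* Apply (13) to each segment and to the remainder. The resulting path has at most $\ell$ transitions. Since $t_0\sqrt m/|\mathcal S|\ge4\Lambda$, inequality (10) gives, for small $p$,

$$J_\rho(\Omega_{\underline x},r)\le LF(\rho)-4\ell\Lambda+3\ell\ln(1/\theta)+O(1)\le LF(\rho)-\ell .$$

*Case 3: neither inequality holds.* By (12), the average of $\mathbb E\psi$ over the segments is at least $\sigma_0^2/4$ for small $p$. We have $\ln(1+\xi)\ge\xi-\xi^2$ for $|\xi|\le1/2$. The average of $\mathbb E\ln(1+\eta\psi)$ is therefore at least

$$\eta\sigma_0^2/4-\eta^2K^2\ge\eta\sigma_0^2/8 .$$

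Apply (9) to the constant path $s^*$, with $\omega=1/2$ and $\tilde q$ the output law of $r_1$. This gives

$$J_\rho(\Omega_{\underline x},r)\le LF(\rho)+\gamma\ell-2\gamma\ell+O(1).$$

In every case the saving is at least a constant multiple of $\ell$, less $O(1)$. Since $\ell=\Theta(L/\Lambda^2)\to\infty$, the claim follows. ∎

**Theorem 2.** *Under Assumption 1, $\ln P^*=-NE(R)+O(N/\Lambda^2)$. If Assumption 2 also holds, there are $c_1,c_2>0$ such that, for all small $p$ and all $N\ge1/p$,*

$$c_1\frac N{\ln^2(1/p)}\le\ln P^*+NE(R)\le c_2\frac N{\ln^2(1/p)}.$$

*Proof.* Proposition 2 gives the upper bounds. Proposition 3 and (11) give $\ln P^*\ge-NE(R)-O(N/\Lambda^3)$, which proves the first statement.

Under Assumption 2, Proposition 4 gives $H(\rho)/L-\rho R\le E(R)-c/\Lambda^2$ on $\mathcal N$. On the compact set $[0,\rho_1]\setminus\mathcal N$, the function $F(\rho)-\rho R$ stays a fixed distance below $E(R)$. By (11), the same inequality therefore holds there for small $p$. Proposition 3 completes the proof. ∎

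**Corollary 1.** *Suppose that the input is binary and*

$$C:=\max_Q\min_sI(Q,W_s)<\min_s\max_QI(Q,W_s).$$

*Then there is $R_0<C$ such that Assumptions 1 and 2 hold for every $R\in(R_0,C)$.*

*Proof.* See Appendix D. ∎

A channel that switches between a noisy Z-channel and its mirror image is one example. In contrast, the ordinary Gilbert–Elliott channel has a worst state, and (2) gives $P^*\le e^{-NE(R)}$ under Assumption 1 when the states are known. For that channel the exponent of [1] is optimal and the penalty is absent. Thus condition 1 of Assumption 2 cannot be omitted.

## IV. Exact Constant for a Two-Band Gilbert–Elliott Channel

Consider two frequency bands labeled $\pm1$. The input consists of a band $u$ and one data bit. The receiver sees $u$ without error and sees the bit through a binary symmetric channel. The state $s\in\{\pm1\}$ names the band that is currently bad, and it has transition probabilities $p\alpha$ and $p\beta$. The crossover probability is $\varepsilon_{\rm b}$ if $u=s$ and $\varepsilon_{\rm g}$ otherwise, where $0<\varepsilon_{\rm g}<\varepsilon_{\rm b}<1/2$. Each band is thus a Gilbert–Elliott channel.

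In the notation of [1], let

$$G_j(\rho)=2^{-\rho}\big(\varepsilon_j^a+(1-\varepsilon_j)^a\big)^{1+\rho}\quad(j={\rm g,b}),\qquad\Delta(\rho)=\ln\frac{G_{\rm b}(\rho)}{G_{\rm g}(\rho)}.$$

With $q_s$ uniform on the four outputs, we have

$$f_s=F(\rho)-\frac{us\Delta}2,\qquad F(\rho)=\rho\ln2-\tfrac12\ln(G_{\rm g}G_{\rm b}).\tag{14}$$

The expression for $f_s$ is a direct computation. To identify its constant term with (5), note that averaging $f_s$ over the two states bounds $\min_sE_{\rm c}$ from above for every $Q$. For uniform $Q$, the uniform $q_s$ is a stationary point of the convex objective in (4), so this bound is attained.

The function $F$ is strictly concave. Assumption 1 therefore holds for $F'(1)\le R<F'(0)$, with a unique maximizer.

For comparison, convexity of $e^{-E_0}$ in $Q$ and symmetry show that the uniform input is also optimal in $E_{\rm iid}$. It gives $E_0=\rho\ln2-\ln\frac{G_{\rm g}+G_{\rm b}}2$. Local balance thus replaces the arithmetic mean of $G_{\rm g}$ and $G_{\rm b}$ by their geometric mean.

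The second-order term is governed by the partition function

$$Z(\underline u)=\sum_{\underline s}\nu(\underline s)\exp\Big(\frac\Delta2\sum_{n=1}^Lu_ns_n\Big).$$

**Lemma 3.** *Let $\underline U$ be uniform on $\{\pm1\}^L$. Uniformly for $\rho$ in compact subsets of $(0,\infty)$,*

$$\ln\mathbb E\big[Z(\underline U)^{-1/\rho}\big]\le-(1-o(1))\frac{\pi^2\Delta^2L}{8\Lambda^2}.$$

*Proof.* See Appendix E. ∎

**Theorem 3.** *For the two-band channel, let $R=F'(\rho^*)$ with $0<\rho^*\le1$. Then*

$$\ln P^*=-NE(R)+(\kappa(\rho^*)+o(1))\frac N{\ln^2(1/p)},\qquad\kappa(\rho)=\frac{\pi^2\rho}8\ln^2\frac{G_{\rm b}(\rho)}{G_{\rm g}(\rho)}.$$

*Proof.* For the upper bound, take $\rho=\rho^*$ and uniform $Q$. By (14), the set $\mathcal A$ requires the simple random walk $\sum_{n\le j}u_n$ to stay in $[-d,d]$, where $d=\lfloor w/\Delta\rfloor$. The function $j\mapsto\cos\frac{\pi j}{2d+2}$ is a positive eigenfunction of the walk killed outside this interval, and it is largest at zero. Hence

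$$Q^N(\mathcal A)\ge\cos^N\frac\pi{2d+2}=\exp\Big(-(1+o(1))\frac{\pi^2\Delta^2N}{8\Lambda^2}\Big).$$

Proposition 2 gives the required upper bound.

For the lower bound, let $\rho>0$ and construct $r$ in three steps:

1. Draw the bands with probability $r(\underline u)\propto Z(\underline u)^{-1/\rho}$.
2. Draw the states with probability $\nu(\underline s)e^{(\Delta/2)\sum u_ns_n}/Z(\underline u)$.
3. Draw the received bits uniformly.

For an input with bands $\underline u$, summing over the $n$th received bit in (3) produces $G_{\rm b}^a$ if $u_n=s_n$ and $G_{\rm g}^a$ otherwise. Thus

$$\sum_{\underline s,\underline y}\Omega_{\underline x}^a\,r^{1-a}=r(\underline u)^{1-a}Z(\underline u)^a(G_{\rm g}G_{\rm b})^{aL/2}.$$

By the choice of $r(\underline u)$, this value does not depend on the input. Lemma 3 gives

$$H(\rho)\le LF(\rho)+\rho\ln\mathbb E\big[Z(\underline U)^{-1/\rho}\big]\le LF(\rho)-(\kappa(\rho)-o(1))\frac L{\Lambda^2}.$$

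In Proposition 3, use this estimate on a fixed small neighborhood of $\rho^*$, and use (11) elsewhere. Since $\kappa$ is continuous and the neighborhood is arbitrary, the lower bound follows. ∎

The constant does not depend on $\alpha$, $\beta$, the boundary states, or the availability of state information at the receiver.

## V. Numerical Results

The table evaluates Theorem 3 for the crossover probabilities $\varepsilon_{\rm g}=0.01$ and $\varepsilon_{\rm b}=0.1$ used in [1]. The compound capacity of the two-band channel is then $1.196$ nats per use.

| $\rho^*$ | $R$ | $E(R)$ | $\Delta$ | $\kappa$ |
|---|---|---|---|---|
| 0.5 | 1.054 | 0.0338 | 0.148 | 0.0135 |
| 1 | 0.952 | 0.1082 | 0.289 | 0.1027 |

In the second row, $\kappa N/\ln^2N$ is about $12$ nats at $N=10^4$ and about $540$ nats at $N=10^6$. These figures evaluate the leading correction only. They are not finite-length guarantees.

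## VI. Conclusion

We determined the optimal high-rate exponent of finite-state fading channels in the rare-transition regime. For regular channels with no worst state, locally balanced codes improve exponentially on the bound of [1]. Every code for such a channel nevertheless loses a factor $\exp(\Omega(N/\ln^2N))$ relative to $e^{-NE(R)}$, and this order is attained. The constant was found for a two-band Gilbert–Elliott channel. Its value for general channels, and the behavior at low rates, are not determined here.

## VII. Appendix

### A. Proof of Lemma 1

Part (a) is Augustin's fixed-point property [9]. The partial derivative of the objective in (4) with respect to $q(y)$ is

$$-\rho\,q(y)^{-a}\sum_xQ(x)W_s(y|x)^ae^{af_s(x)}.$$

It vanishes for unreachable $y$. For reachable $y$ it is negative, and it tends to $-\infty$ as $q(y)\to0$. This determines the support of a minimizer. On that support, stationarity says that $\sum_xQ(x)V_s(y|x)/q_s(y)$ is constant. Both distributions sum to one, so the constant is one.

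For (b), the minimax theorem gives $\pi$ with $F(\rho)=\max_Q\sum_s\pi_sE_{\rm c}(\rho,Q,s)$. Write each minimum in (4) as an infimum over positive $q_s$. The objective is then finite, linear in $Q$ and convex in $(q_s)$. A second application of the minimax theorem gives

$$F(\rho)=\inf_{(q_s)}\max_x\sum_{s:\,\pi_s>0}\pi_sf_s(x).$$

By lower semicontinuity, a limit point of a minimizing sequence satisfies (7). If $Q$ attains $F(\rho)$, then

$$F(\rho)\ge\sum_{s:\,\pi_s>0}\pi_s\sum_xQ(x)f_s(x)\ge\sum_s\pi_sE_{\rm c}(\rho,Q,s)\ge F(\rho).$$

Equality throughout proves the remaining claims.

### B. Proof of Proposition 3

The argument follows the sphere-packing method [4], with Augustin's averaging [6].

Put $\delta=N/\Lambda^3$, and choose $B$ with $1\le N-BL\le L$. An optimal code has a subcode of size $M'\ge M|\mathcal X|^{-L}$ whose words agree after position $BL$. Restrict attention to these messages, and to state paths that equal $s''$ after position $BL$. By (8), such a path with blocks $\underline s^1,\dots,\underline s^B$ has probability at least

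$$\theta^{B+1}(1-|\mathcal S|\lambda_{\max}p)^N\prod_j\nu(\underline s^j).$$

The last outputs carry no information about these messages. Since $L+B\Lambda+pN=O(\delta)$, we obtain

$$P^*\ge e^{-O(\delta)}P',$$

where $P'$ is the optimal average error probability of the subcode on $B$ independent uses of $\Omega$.

Consider the grid $j\rho_1/\lceil1/p\rceil$, $1\le j\le\lceil1/p\rceil$. For each grid point, take a distribution attaining $H$. Let $r$ be the equal-weight average of these distributions and the uniform distribution. If $\rho'$ is the least grid point with $\rho'\ge\rho$, then for every $\underline x$,

$$J_\rho(\Omega_{\underline x},r)\le J_{\rho'}(\Omega_{\underline x},r)\le H(\rho')+O(\Lambda).\tag{15}$$

By averaging, some message has error probability at most $2P'$ and a decoding region $\mathcal D$ with $r^B(\mathcal D)\le2/M'$. Let $\Omega^B$ denote its output law. Define

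$$\Phi(\rho)=J_\rho(\Omega^B,r^B),\qquad v_\rho\propto(\Omega^B)^a(r^B)^{1-a}.$$

The function $\Phi$ is additive over blocks, and $v_\rho$ is a product distribution. Since $r$ is positive, $\Phi$ is smooth with $\Phi(0)=0$. Differentiation gives

$$D(v_\rho\|r^B)=\Phi'(\rho),\qquad D(v_\rho\|\Omega^B)=\Phi(\rho)-\rho\Phi'(\rho).$$

Let $\tau=\ln M'-2\delta=NR+O(\delta)$, and let $\rho$ maximize $\Phi(\rho)-\rho\tau$ on $[0,\rho_1]$. By (11), (15) and Assumption 1, the value at $\rho_1$ is negative for small $p$. Hence $\rho<\rho_1$. It follows that $\Phi'(\rho)\le\tau$, with equality if $\rho>0$.

Under $v=v_\rho$, both $\ln(v/r^B)$ and $\ln(v/\Omega^B)$ are sums of $B$ independent terms. Each term is $O(L\Lambda)$, because all nonzero one-block probabilities involved are at least $e^{-O(L\Lambda)}$. The variances are thus $O(N\Lambda^6)$, which is $o(\delta^2)$ since $N\ge e^\Lambda$. By Chebyshev's inequality, there is a set $\mathcal T$ with $v(\mathcal T)\ge3/4$ on which

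$$v\le e^{\tau+\delta}r^B\qquad\text{and}\qquad v\le e^{\Phi(\rho)-\rho\tau+\delta}\,\Omega^B .$$

The first inequality gives $v(\mathcal T\cap\mathcal D)\le2e^{-\delta}\le1/4$. The second then gives

$$2P'\ge\Omega^B(\mathcal T\setminus\mathcal D)\ge\tfrac12e^{-\Phi(\rho)+\rho\tau-\delta}.$$

Finally, (15), $B\le N/L$ and $\rho'-\rho=O(p)$ imply

$$\Phi(\rho)-\rho\tau\le N\big(H(\rho')/L-\rho'R\big)+O(\delta).$$

This proves the proposition.

### C. Proof of Lemma 2

We claim that $\sigma$ and the least eigenvalue of $VV^{\mathsf T}$ are bounded away from zero near $\mathcal P$, and that $Q$ is positive there. Otherwise, there is a sequence of parameters tending to some $\rho\in\mathcal P$ along which one of these quantities tends to zero or $Q$ has a zero entry.

Pass to a subsequence on which $s^*$ is constant and $Q,q$ converge. By (7), $0\le f_{s^*}\le|\mathcal S|F$. Hence $f_{s^*}$ and $V$ converge to the finite quantities defined by (6) at the limit.

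By continuity of $E_{\rm c}$, the limiting $Q$ attains $F(\rho)$. It is therefore positive. In the limit we also have

$$\sum_xQ(x)f_{s^*}(x)=F(\rho)\le E_{\rm c}(\rho,Q,s^*),$$

so $q$ is a minimizer in (4). By Lemma 1(a), $V$ is obtained from the matrix $[W_{s^*}(y|x)^a]$ by positive scalings of its rows and its nonzero columns. Its rows are therefore linearly independent.

If the limiting $\sigma$ were zero, then $f_{s^*}\equiv F(\rho)$ and $\bar F(\rho)\le F(\rho)$, contrary to Assumption 2. This proves the claim. Applying $V^{\mathsf T}(VV^{\mathsf T})^{-1}$ to the bounded vectors $g$ and $g^2-\sigma^2$ gives $\phi$ and $\chi$.

### D. Proof of Corollary 1

The hypothesis implies that every state has distinct rows, so $C>0$. By Dini's theorem, $E_{\rm c}/\rho\to I(Q,W_s)$ uniformly in $Q$ as $\rho\downarrow0$. Hence $F(\rho)/\rho\to C$, and there is $\rho_1\le1$ with $F<\bar F$ on $(0,\rho_1]$. Put $R_0=F(\rho_1)/\rho_1\le C$.

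Suppose that $R_0=C$. Take $Q$ attaining $F(\rho_1)$, which is necessarily positive, and take $s$ minimizing $I(Q,W_s)$. Then

$$\rho_1C\le\sum_xQ(x)J_{\rho_1}(W_s(\cdot|x),QW_s)\le\rho_1I(Q,W_s)\le\rho_1C .$$

The middle step is Jensen's inequality. Equality means that, for each $x$, the posterior probability of $x$ is constant on the support of row $x$. If the two supports intersect, both constants are less than one. The supports then coincide and the rows are equal, which is impossible.

So state $s$ is noiseless. Since it minimizes $I(Q,W_s)$, every state is noiseless. Both sides of the hypothesis then equal $\ln2$, a contradiction.

Thus $R_0<C$. For $R\in(R_0,C)$, the function $F(\rho)-\rho R$ is positive for small $\rho>0$ and negative for $\rho\ge\rho_1$. Hence $\mathcal P\subset(0,\rho_1)$, and both assumptions follow.

### E. Proof of Lemma 3

Cut the block into $\ell=\lfloor L/m\rfloor$ segments of length $m=\lceil\Lambda^{5/2}\rceil$ and a remainder. Put $h=2\ln(1/\theta)+\Lambda^{3/4}$. Call a segment *wide* if it contains an interval $I$ with $\Delta|\sum_{n\in I}u_n|>h$. Select one such interval in each wide segment. Let $j_+$ and $j_-$ count the selected intervals with positive and negative sums.

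Consider the path that equals $-1$ on the selected intervals with negative sums and $+1$ elsewhere. It has at most $2j_-$ transitions. By (8), its term alone gives

$$Z(\underline u)\ge\tfrac14\exp\Big(\frac\Delta2\sum_nu_n+j_-\Lambda^{3/4}\Big).$$

Exchanging signs gives the same bound with $-\sum_nu_n$ and $j_+$. The geometric mean of the two bounds is

$$Z(\underline u)\ge\tfrac14\exp\big((j_++j_-)\Lambda^{3/4}/2\big).$$

Let $\zeta$ be the probability that a uniformly random segment is not wide. The segments are independent, so

$$\mathbb E\big[Z(\underline U)^{-1/\rho}\big]\le4^{1/\rho}\big(\zeta+e^{-\Lambda^{3/4}/(2\rho)}\big)^\ell .\tag{16}$$

In a segment that is not wide, the partial sums lie in a set of $d=\lfloor h/\Delta\rfloor+1$ consecutive integers containing zero. There are $d$ such sets. The transition matrix of the walk killed outside one of them is symmetric, with spectral norm $\cos\frac\pi{d+1}$. Since $d\sim2\Lambda/\Delta$,

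$$\zeta\le d^{3/2}\cos^m\frac\pi{d+1}=\exp\Big(-(1+o(1))\frac{\pi^2\Delta^2m}{8\Lambda^2}\Big).$$

This exponent is of order $\Lambda^{1/2}$, so the second term inside the parentheses in (16) is negligible in comparison with this bound. As $\ell m\sim L$, the lemma follows. All estimates are uniform when $\rho$, and hence $\Delta$, stays in a compact subset of $(0,\infty)$.
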